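# Convergence rate of entropic optimal transport for generic Hölder and Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twist condition on the second derivatives of a cost fixes the rate at which the entropic cost $v_\varepsilon$ tends to the transport cost $v_0$, for all bounded densities at once. We ask whether a cost without second derivatives can have such a universal rate, and show that most do. For $s\in(0,1)\cup(1,2)$, an open dense set of $s$-Hölder costs satisfies $v_\varepsilon-v_0=\frac ds\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ for all marginals of finite entropy, and all their cyclically monotone sets have finite $d$-dimensional measure. For almost every Lipschitz cost, and for fractional Brownian costs, we find the leading term for arbitrary marginals. In particular, the entropy dimension bound of Carlier, Pegon and Tamanini is almost always an equality, simultaneously for all exact-dimensional marginals. The proof rests on a multiscale isolation argument that is uniform over all duality gaps.

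## Notations

| | |
|---|---|
| $X$, $\mathbf x$ | the cube $[0,1]^d$, and a point $(x,y)$ of $X^2$ |
| $\lvert\cdot\rvert$, $\lvert\cdot\rvert_\infty$ | Euclidean and maximum norms |
| $\mathrm{Lip}_s$ | $\mathscr C^{0,s}(X^2)$ if $0<s\le1$, and $\mathscr C^{1,s-1}(X^2)$ if $1<s\le2$ |
| $Dc$ | $\nabla c$ if $s>1$, and $0$ if $s\le1$ |
| $\lVert c\rVert_s$ | $\sup\lvert c\rvert+\sup\lvert Dc\rvert$ plus the Hölder seminorm of $c$ (if $s\le 1$) or of $\nabla c$ (if $s>1$) |
| $\mathcal D_\delta$ | for dyadic $\delta=2^{-k}$, the partition of $X$ into $\delta^{-d}$ cubes of side $\delta$ |
| $\mathcal Q_\delta$ | the *cells* $Q=I^-\times I^+$ with $I^\pm\in\mathcal D_\delta$; the center of $Q$ is $\mathbf x_Q$ |
| $\mathrm{Ent}(\mu)$ | relative entropy of $\mu$ with respect to Lebesgue measure on $X$ |
| $\Pi$, $\mathsf{Opt}$ | couplings and optimal couplings of $\mu^-$ and $\mu^+$ |

## 1. Introduction

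Given probability measures $\mu^\pm$ on $X$ and a continuous cost $c$ on $X^2$, the entropic cost is
$$v_\varepsilon:=\min_{\gamma\in\Pi}\Big\{\int c\,d\gamma+\varepsilon\,\mathrm{Ent}(\gamma\mid\mu^-\otimes\mu^+)\Big\}.$$
We write $\gamma_\varepsilon$ for the minimizer and $v_0$ for the unregularized value.

Carlier, Pegon and Tamanini [CPT] gave two kinds of estimates for $v_\varepsilon-v_0$. If $c$ is $\mathscr C^2$ and *infinitesimally twisted*, meaning that $\nabla^2_{xy}c$ is everywhere invertible, then
$$v_\varepsilon=v_0+\tfrac d2\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)\tag{1.1}$$
for every pair of bounded densities. If $c$ is only Lipschitz and $\mu^\pm$ have upper entropy dimensions $d^\pm$, then
$$v_\varepsilon\le v_0+(d^-\wedge d^++o(1))\,\varepsilon\log(1/\varepsilon).\tag{1.2}$$
They showed that (1.2) is attained by $|x-y|$ when both marginals are uniform on $[0,1]$. That example depends on the marginals: the same cost gives $v_\varepsilon=v_0$ when $\mu^-$ lies to the left of $\mu^+$.

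This raises a question. *Does the twist condition have a counterpart below $\mathscr C^2$? That is, can a single Lipschitz or Hölder cost produce the slowest rate allowed by its regularity for every pair of marginals?* To our knowledge, no such cost was known. We show that they exist and are typical.

**Theorem 1.1.** *Let $s\in(0,1)\cup(1,2)$. For every $c$ in an open dense subset of $\mathrm{Lip}_s$, there is a constant $C$ such that:*

*(i) for all $\mu^\pm$ and all $\varepsilon\in(0,1)$,*
$$-C-\mathrm{Ent}(\mu^-)-\mathrm{Ent}(\mu^+)\le\frac{v_\varepsilon-v_0}{\varepsilon}-\frac ds\log(1/\varepsilon)\le C;$$

*(ii) every $c$-cyclically monotone set meets at most $C\delta^{-d}$ cells of $\mathcal Q_\delta$, for every dyadic $\delta$.*

Part (i) is the analogue of (1.1), with the same remainder. By (ii), the support of every optimal plan has finite $d$-dimensional Hausdorff measure. For infinitesimally twisted costs this conclusion is due to McCann, Pass and Warren [MPW].

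To include $s=1$ and $s=2$, we use prevalence [HSY]. A subset of a Banach space is *prevalent* if it contains a Borel set $G$ such that, for some random element $\zeta$ with values in a compact set, $\mathbb P(c_0+\zeta\in G)=1$ for every $c_0$. We then say that it contains *almost every* element. Prevalent sets are dense.

**Theorem 1.2.** *Let $s\in(0,2]$. For almost every $c\in\mathrm{Lip}_s$, all $c$-cyclically monotone sets have upper box dimension at most $d$, and all marginals of finite entropy satisfy*
$$v_\varepsilon=v_0+\frac ds\,\varepsilon\log(1/\varepsilon)+O\big(\varepsilon\log\log(1/\varepsilon)\big).$$

When $s\le1$, the marginals may also be singular.

**Theorem 1.3.** *Let $s\in(0,1]$. Almost every $c\in\mathrm{Lip}_s$ has the following property. Whenever the local dimensions $d^\pm(x):=\lim_{r\to0}\log\mu^\pm(B_r(x))/\log r$ exist $\mu^\pm$-a.e.,*
$$\lim_{\varepsilon\to0}\frac{v_\varepsilon-v_0}{\varepsilon\log(1/\varepsilon)}=\frac1s\,\min_{\gamma\in\mathsf{Opt}}\int d^-(x)\wedge d^+(y)\,d\gamma(x,y),$$
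*and every cluster point of $(\gamma_\varepsilon)$ attains the minimum. For $s<1$, the property also holds almost surely for $c=c_0+\mathsf B$, where $c_0\in\mathrm{Lip}_s$ is fixed and $\mathsf B$ is a fractional Brownian field of index $s$.*

Constant local dimensions coincide with entropy dimensions [You]. Hence (1.2) is an equality for almost every Lipschitz cost and all exact-dimensional marginals. Proposition 4.5 gives a formula with no assumption on $\mu^\pm$. In all these statements, the exceptional set of costs does not depend on the marginals.

The **upper bounds** hold for all costs and are short variations on known arguments.

The **lower bounds** are the main point. They require us to show that the sets $\{E<t\}$ are small for *every* duality gap $E=c-\phi\oplus\psi\ge0$, although $\phi$ and $\psi$ can adapt to the cost. We perturb $c$ randomly at each scale and study the tree of cells meeting $\{E<t\}$. A cell can have many children in this tree only if two independent coefficients produce a near tie. At scale $\delta$ the potentials have $O(\delta^{-d})$ degrees of freedom, which limits the number of ties they can arrange. For $s>1$, that count uses Minty's trick.

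### Related literature

The estimates of [CPT] were extended to other divergences and unbounded marginals by Eckstein and Nutz [EN], and to several marginals by Nenna and Pegon [NP]. Malamut and Sylvestre [MS] treated marginals of finite entropy and separated the transport and entropy terms. The coefficient of $\varepsilon$ in (1.1) is identified under further assumptions in [Pal, CGN, NPPT]. The lower bounds in these works use a condition on mixed second derivatives, or concern explicit examples. The Euclidean distance cost, where the transport rays govern the expansion, is studied in [DL, NZ]. Generic costs appear in [MR] in connection with uniqueness of optimal plans.

Our use of ties comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [MVV]. We combine it with a discretization of potentials in the manner of Kolmogorov and Tikhomirov [KT], and with a Peierls-type count of trees. The idea that generic roughness acts as a non-degeneracy condition is familiar from regularization by noise, see [GG].

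### Structure of the paper

Section 2 contains the upper bounds. Section 3 proves the main estimate, Proposition 3.3. The theorems are deduced from it in Section 4.

## 2. Upper bound

A *gap* of $c$ is a function $E=c-\phi\oplus\psi\ge0$ on $X^2$, with $\phi,\psi$ continuous. We use two classical facts [San, Chapter 1]. Every $c$-cyclically monotone set lies in the zero set of a gap. Given $\mu^\pm$, there is a gap, called a *Kantorovich gap*, with $\int E\,d\gamma=\int c\,d\gamma-v_0$ for all $\gamma\in\Pi$.

With our convention for $Dc$, for every $s\in(0,2]$,
$$|c(\mathbf x')-c(\mathbf x)-Dc(\mathbf x)\cdot(\mathbf x'-\mathbf x)|\le\|c\|_s|\mathbf x'-\mathbf x|^s.\tag{2.1}$$

### 2.1. Upper bound in terms of local masses

For $x\in I\in\mathcal D_\delta$, set $h^\pm_\delta(x):=-\log\mu^\pm(I)$, which is finite $\mu^\pm$-a.e. Set $h_\delta(x,y):=h^-_\delta(x)\wedge h^+_\delta(y)$. The next statement refines [CPT, Proposition 3.1], using the same block approximation from [CDPS].

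**Proposition 2.1.** *If $c\in\mathrm{Lip}_s$ with $s\le1$, then for all $\gamma\in\Pi$ and dyadic $\delta$,*
$$v_\varepsilon\le\int(c+\varepsilon h_\delta)\,d\gamma+2d\|c\|_s\delta^s.$$

*Proof.* Consider the coupling whose density with respect to $\mu^-\otimes\mu^+$ on $Q=I^-\times I^+$ is $\gamma(Q)/(\mu^-(I^-)\mu^+(I^+))$. This density is at most $e^{h_\delta}$, because $\gamma(Q)\le\mu^-(I^-)\wedge\mu^+(I^+)$. The coupling gives each cell the same mass as $\gamma$, and $c$ oscillates by at most $2d\|c\|_s\delta^s$ on a cell. ∎

### 2.2. Upper bound for all exponents

**Proposition 2.2.** *If $c\in\mathrm{Lip}_s$ with $s\in(0,2]$, there is a constant $C$ such that $v_\varepsilon\le v_0+\frac ds\varepsilon\log(1/\varepsilon)+C\varepsilon$ for all $\mu^\pm$ and all $\varepsilon\in(0,1)$.*

Related bounds appear in [EN, NP, PPT]. We use Minty's trick as in [MPW, CPT, EN], but in the variables $(x,\nabla_xc)$, where no twist is needed.

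**Lemma 2.3.** *Let $\|c\|_s\le1$, let $E$ be a gap of $c$, and let $\delta\in(0,1]$. The set $\{E\le\delta^s\}$ has a Borel partition into at most $(10/\delta)^d$ pieces, on each of which $x/\delta$ and $\delta^{1-s}D_xc(x,y)$ oscillate by at most $C(d)$.*

*Proof.* Put $a=x/\delta$, $p=\delta^{1-s}D_xc(x,y)$ and $m=3a-p$. Since $s\le2$, we have $|m|_\infty\le4/\delta$. Partition according to the unit lattice cube containing $m$. If $s\le1$, then $p=0$ and we are done.

In general, let $\Delta(\mathbf x,\mathbf x'):=c(x',y)+c(x,y')-c(x,y)-c(x',y')$. By (2.1),
$$\big|\delta^{-s}\Delta(\mathbf x,\mathbf x')+(p'-p)\cdot(a'-a)\big|\le2|a'-a|^s.\tag{2.2}$$
Replacing $c$ by $E$ does not change $\Delta$, so $\Delta\ge-2\delta^s$ for two points of $\{E\le\delta^s\}$. Thus $(p'-p)\cdot(a'-a)\le4+2|a'-a|^2$, that is,
$$(m'-m)\cdot(a'-a)\ge|a'-a|^2-4.$$
It follows that $|a'-a|\le|m'-m|+2$ and $|p'-p|\le4|m'-m|+6$. ∎

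*Proof of Proposition 2.2.* Take $\delta=\varepsilon^{1/s}$, a Kantorovich gap $E$, and $\gamma_0\in\mathsf{Opt}$. Apply the lemma after dividing $c$ and $E$ by $1+\|c\|_s$. Write $\gamma_0=\sum_km_k\gamma^k$, where each $\gamma^k$ is a probability measure on one piece. Let $\mu_k^\pm=\rho_k^\pm\mu^\pm$ be its marginals, and set $\gamma:=\sum_km_k\,\mu_k^-\otimes\mu_k^+\in\Pi$. By (2.2),
$$\int c\,d\gamma-v_0=\frac12\sum_km_k\iint\Delta\,d\gamma^kd\gamma^k\le C\delta^s.$$
We have $\sum_km_k\rho_k^-=1$ and $\rho_k^+\le1/m_k$. Convexity of $t\log t$ therefore gives
$$\mathrm{Ent}(\gamma\mid\mu^-\otimes\mu^+)\le\sum_km_k\int\rho_k^+\log\rho_k^+\,d\mu^+\le\sum_km_k\log\frac1{m_k}\le d\log\frac{10}\delta.\qquad∎$$

## 3. Duality gaps of random costs

Fix $\chi\in\mathscr C_c^\infty((-1,1)^{2d})$ equal to $1$ on $[-\frac12,\frac12]^{2d}$. For $Q\in\mathcal Q_\delta$, set $\chi_Q(\mathbf x):=\chi((\mathbf x-\mathbf x_Q)/\delta)$. Color the cells of $\mathcal Q_\delta$ with $4^d$ colors, according to the parities of their grid coordinates. Then $\chi_Q$ equals $1$ on $Q$ and vanishes on all other cells of the same color.

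**Definition 3.1.** A random continuous function $\xi$ on $X^2$ has *noise $a>0$ at scale $\delta$* if, modulo additive constants, it has the law of
$$\xi'+a\sum_{Q\in\mathcal Q_\delta}t_Q\chi_Q.$$
Here $\xi'$ is a random continuous function, the $t_Q$ are real random variables with densities bounded by $1$, and all of these are independent.

Fix $s\in(0,2]$ and a power of two $L\ge8$. Set
$$\delta_j:=L^{-j},\qquad K:=4^d+2,\qquad q:=1+\frac d{s\wedge1}.$$
For a family $\mathcal S$ of cells, let $W_\delta(\mathcal S)$ be the number of cubes of $\mathcal D_\delta$ meeting the first projection of $\bigcup\mathcal S$, plus the number meeting the second projection.

**Definition 3.2.** A cost $c$ is *$(n,\eta,A)$-sparse* if, for every gap $E$ of $c$ and every family $\mathcal S\subseteq\mathcal Q_{\delta_n}$ of cells meeting $\{E<\eta\delta_n^s\}$,
$$\#\mathcal S\le A\sum_{j=0}^{n-1}K^{n-j}\big(W_{\delta_j}(\mathcal S)+n\big).\tag{3.1}$$
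When $s>1$, replace $W_{\delta_j}(\mathcal S)$ by $\delta_j^{-d}$ in this formula.

Since $W_\delta\le2\delta^{-d}$ and $K\le6^d<L^d$, in both cases (3.1) implies
$$\#\mathcal S\le C(d)\,A\,\delta_n^{-d}.\tag{3.2}$$

**Proposition 3.3.** *For every $\Lambda\ge1$ there are $\eta_0\in(0,1)$ and $A_0>0$, depending only on $d,s,L,\Lambda$, with the following property. Let $n\ge1$ and $\sigma\in(0,1]$. Suppose that $\xi$ has noise at least $\sigma\delta_j^s$ at scale $\delta_j$ for each $j=1,\dots,n$. Then, outside an event of probability at most $4^dn2^{-n}$, every cost $c$ with*
$$\|c\|_s\le\Lambda\qquad\text{and}\qquad\|c-\xi\|_s\le\eta_0\sigma$$
*is $(n,\eta_0\sigma,A_0\sigma^{-q})$-sparse.*

*Proof.* Dividing $\xi$, $c$ and $\sigma$ by $\Lambda$, we may assume $\Lambda=1$. Set
$$N:=L^{2d}(8dL+1)^{4d},\qquad\alpha:=(2L)^{-2d}.$$
Choose $\eta_0$ so small that $\beta:=22dL^{4d+2}\eta_0$ satisfies $\beta^\alpha\le2^{-N-2}$. In particular $\beta\le\frac12$. Put $\eta:=\eta_0\sigma$.

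**Step 1: profiles, labels and ties.** Let $r:=\lceil\eta^{-1/(s\wedge1)}\rceil$ and divide $X$ into $r^d$ equal *small cubes*. A *profile* is a function on $X$ that is constant on each small cube and takes values in $\eta\mathbb Z\cap[-4d-1,0]$. By rescaling, small cubes and profiles are defined on every cube $I$. The number $T$ of profiles satisfies
$$\log_2T\le C(d)\,\eta^{-q}.\tag{3.3}$$

We next define a deterministic rooted tree. A vertex of depth $j$ is a sequence $(Q_i,P_i,R_i)_{0\le i\le j}$, with $Q_i\in\mathcal Q_{\delta_i}$ and labels $P_i,R_i\in\mathbb Z^{2d}$, such that $P_0=R_0=0$ and
$$Q_{i+1}\subseteq Q_i,\qquad|P_{i+1}-L^{s-1}P_i|_\infty\le4dL,\qquad|R_{i+1}-L^{s-1}R_i|_\infty\le4dL.\tag{3.4}$$
Its children are its extensions by one term. There are at most $N$ of them. A subtree containing the root is determined by listing the sets of children of its vertices in breadth-first order. So there are at most $2^{Nm}$ such subtrees with $m$ vertices.

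Take a vertex of depth $j$ with last term $(Q,P,R)$, where $Q=I^-\times I^+$ and $P=(p^-,p^+)$. Its two *sides* are $(-,I^-,p^-)$ and $(+,I^+,p^+)$. Given profiles $u^\pm$ on $I^\pm$, define on $Q$
$$F(\mathbf x):=\delta_j^{-s}\xi(\mathbf x)+\delta_j^{-1}(\eta R-P)\cdot\mathbf x-u^-(x)-u^+(y).$$
The vertex has a *tie of color $\kappa$* for these profiles if $Q$ contains distinct cells $Q',Q''\in\mathcal Q_{\delta_{j+1}}$ of color $\kappa$ with
$$\Big|\inf_{Q'}F-\inf_{Q''}F\Big|\le11d\eta.$$

**Step 2: ties are rare.** Fix $j<n$ and a color $\kappa$. Ties are unaffected by additive constants, so we may compute their probabilities using Definition 3.1 at scale $\delta_{j+1}$. Condition on $\xi'$ and on the coefficients of the other colors. For a subcell $Q'$ of color $\kappa$, we then have
$$\inf_{Q'}F=a\delta_j^{-s}t_{Q'}+\text{a constant},\qquad a\delta_j^{-s}\ge\sigma L^{-2}.$$
A given pair of subcells ties with conditional probability at most $22d\eta L^2/\sigma$, and there are at most $L^{4d}$ pairs. Thus a given vertex with given profiles has a tie of color $\kappa$ with conditional probability at most $\beta$. For vertices with distinct last cells, these events are conditionally independent.

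A *configuration* consists of:

- a finite subtree $\mathcal T$ containing the root;
- an assignment of a profile to each of the $w(\mathcal T)$ distinct sides of its vertices of depth $j$;
- a set $\mathcal B$ of vertices of $\mathcal T$ of depth $j$, with distinct last cells.

Call it *large* if
$$\#\mathcal B\ge\alpha\,\#\mathcal T+w(\mathcal T)\log_2T+n.\tag{3.5}$$
For a large configuration, the probability that all vertices of $\mathcal B$ have a tie of color $\kappa$ for the assigned profiles is at most
$$\beta^{\#\mathcal B}\le2^{-(N+2)\#\mathcal T}\,T^{-w(\mathcal T)}\,2^{-n}.$$
Summing over assignments, sets $\mathcal B$ and subtrees gives at most
$$\sum_{m\ge1}2^{Nm}\,2^m\,2^{-(N+2)m}\,2^{-n}=2^{-n}.$$
Sum also over $j$ and $\kappa$. Outside an event of probability $4^dn2^{-n}$, no large configuration has ties of one color at all vertices of $\mathcal B$. We fix such a realization of $\xi$. The rest of the proof is deterministic.

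**Step 3: the tree and the profiles of a gap.** Let $c=\xi+\eta\tilde c$ with $\|c\|_s\le1$ and $\|\tilde c\|_s\le1$. Let $E=c-\phi\oplus\psi$ be a gap, and let $\mathcal S\ne\emptyset$ be as in Definition 3.2. Write $\mathcal S_j$ for the cells of $\mathcal Q_{\delta_j}$ that contain a cell of $\mathcal S$.

Give each $Q\in\mathcal S_j$ integer labels $P,R$ with
$$|P-\delta_j^{1-s}Dc(\mathbf x_Q)|_\infty\le1,\qquad|R-\delta_j^{1-s}D\tilde c(\mathbf x_Q)|_\infty\le1,\tag{3.6}$$
choosing zero if $j=0$ or $s\le1$. For $s>1$, the Hölder bound on the gradients shows that the differences in (3.4) are at most $1+L+\sqrt{2d}\,L\le4dL$. Hence $\mathcal S_0,\dots,\mathcal S_j$ form a subtree $\mathcal T_j$.

Fix $j<n$ and write $\delta=\delta_j$. For a side $(-,I^-,p^-)$ of depth $j$, define on $I^-$
$$f^-(x):=\delta^{-s}\phi(x)-\delta^{-1}p^-\cdot x-\lambda^-,$$
where $\lambda^-$ is chosen so that $\sup_{I^-}f^-=0$. Assign to this side the profile $u^-$ whose value on a small cube $S$ is $\max\{\sup_Sf^-,-4d-1\}$, rounded up to a multiple of $\eta$. Define $f^+,\lambda^+,u^+$ from $\psi$ in the same way. Cells that share a side thus share its profile.

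Let $w_j$ be the number of sides of depth $j$ in $\mathcal T_j$. Then
$$w_j=W_{\delta_j}(\mathcal S)\quad\text{if }s\le1,\qquad w_j\le C(d)\,\delta_j^{-d}\quad\text{if }s>1.\tag{3.7}$$
The first case is immediate, since all labels vanish. In the second, each $Q\in\mathcal S_j$ contains a point $\mathbf x$ of $\{E\le\delta^s\}$, and $|p^--\delta^{1-s}\nabla_xc(\mathbf x)|\le C(d)$. So each piece in Lemma 2.3 accounts for boundedly many sides $(-,I^-,p^-)$. Exchanging $x$ and $y$ handles the other sides.

**Step 4: branching forces a tie.** We claim that if $Q\in\mathcal S_j$ contains two cells of $\mathcal S_{j+1}$ of the same color, then its vertex has a tie of that color.

On $Q$, set
$$b(\mathbf x):=\delta^{-s}c(\mathbf x)-\delta^{-1}P\cdot\mathbf x-\lambda^--\lambda^+,$$
so that $b-f^-\oplus f^+=\delta^{-s}E\ge0$. The oscillation of $b$ is at most $4d$ on $Q$, and at most $4d\eta$ on a product of two small cubes. For $s\le1$ this is the Hölder bound. For $s>1$ it follows from $|\nabla b|\le2\sqrt{2d}/\delta$, a consequence of (3.6). As $\sup f^\pm=0$, we have $\sup_Qb\ge0$, and so $b\ge-4d$ on $Q$.

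The function $G:=b-u^-\oplus u^+$ satisfies
$$-(4d+2)\eta\le G\le\delta^{-s}E\quad\text{on }Q.\tag{3.8}$$
The upper bound holds because $u^\pm\ge f^\pm$. For the lower bound, take a product $S^-\times S^+$ of small cubes. If one of the numbers $\sup_{S^\pm}f^\pm$ is below $-4d-1$, then $u^-\oplus u^+\le-4d\le b$ there. Otherwise, on this product,
$$u^-\oplus u^+\le\sup_{S^-}f^-+\sup_{S^+}f^++2\eta\le\sup_{S^-\times S^+}b+2\eta\le b+(4d+2)\eta.$$

Every subcell $Q'\in\mathcal S_{j+1}$ of $Q$ meets $\{E<\eta\delta^s\}$. By (3.8), $\inf_{Q'}G\in[-(4d+2)\eta,\eta]$. Moreover,
$$G-F=\eta\big(\delta^{-s}\tilde c-\delta^{-1}R\cdot\mathbf x\big)-\lambda^--\lambda^+.$$
By (2.1) and (3.6), this function stays within $2d\eta$ of its value at $\mathbf x_Q$. The infima of $F$ over two such subcells therefore differ by at most $(8d+3)\eta\le11d\eta$. This proves the claim.

**Step 5: counting.** Let $m_j:=\#\mathcal T_j$. For each color, apply Step 2 to $\mathcal T_j$, to the profiles of Step 3, and to the set of vertices of depth $j$ having a tie of that color. This configuration cannot be large.

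By Step 4, a cell of $\mathcal S_j$ without ties contains at most $4^d$ cells of $\mathcal S_{j+1}$. Any other cell contains at most $L^{2d}$. The failure of (3.5) thus gives
$$\#\mathcal S_{j+1}\le4^d\,\#\mathcal S_j+4^dL^{2d}\big(\alpha m_j+w_j\log_2T+n\big).$$
Since $4^dL^{2d}\alpha=1$,
$$m_{j+1}\le Km_j+\alpha^{-1}(w_j\log_2T+n).$$
Iterate from $m_0=1$. Using $\#\mathcal S\le m_n$, (3.3) and (3.7), we obtain (3.1) with $A=A_0\sigma^{-q}$. ∎

## 4. Lower bound for generic costs

For probability measures $\gamma,\rho$ and bounded $f$, the Gibbs inequality reads
$$\mathrm{Ent}(\gamma\mid\rho)\ge\int f\,d\gamma-\log\int e^f\,d\rho.\tag{4.1}$$
Let $E$ be a Kantorovich gap. Apply (4.1) to $\gamma_\varepsilon$ and $f=-E/\varepsilon$, with $\rho$ equal to $\mu^-\otimes\mu^+$ and then to Lebesgue measure $\mathscr L$. As in [CPT, MS], this gives
$$\frac{v_\varepsilon-v_0}\varepsilon\ge-\log\int e^{-E/\varepsilon}\,d(\mu^-\otimes\mu^+),\tag{4.2}$$
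$$\frac{v_\varepsilon-v_0}\varepsilon\ge-\log\int_{X^2}e^{-E/\varepsilon}\,d\mathscr L-\mathrm{Ent}(\mu^-)-\mathrm{Ent}(\mu^+).\tag{4.3}$$

For $k\ge1$, let $\zeta_k:=\sum_{Q\in\mathcal Q_{2^{-k}}}t_Q\chi_Q$, where all the $t_Q$ are independent and uniform on $[0,1]$. The bumps have bounded overlap, so
$$\sup|\nabla^i\zeta_k|\le C2^{ki}\quad(i=0,1,2),\qquad\|\zeta_k\|_s\le C2^{ks}.\tag{4.4}$$

### 4.1. An open dense set of costs

*Proof of Theorem 1.1.* Consider the costs that are, for some $\eta,A>0$, $(n,\eta,A)$-sparse for all large $n$. Let $U_L$ be the interior of this set in $\mathrm{Lip}_s$. We first show that $U_L$ is dense.

Given $c_0\in\mathrm{Lip}_s$ and $\sigma\in(0,1]$, set $\xi:=c_0+\sigma\sum_k2^{-ks}\zeta_k$. For $\tau\in(0,1)$ and $t>0$,
$$\sum_k2^{-k\tau}\min\{1,2^kt\}\le C_\tau t^\tau.$$
With $\tau=s$ or $\tau=s-1$, this and (4.4) give $\|\xi-c_0\|_s\le C\sigma$. Here we use that $s$ is not an integer.

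The function $\xi$ has noise $\sigma\delta^s$ at every dyadic scale $\delta\le\frac12$. Apply Proposition 3.3 with $\Lambda=\|c_0\|_s+C+1$, and then the Borel–Cantelli lemma. Almost surely, the whole ball of radius $\eta_0\sigma$ around $\xi$ is $(n,\eta_0\sigma,A_0\sigma^{-q})$-sparse for all large $n$. So $\xi\in U_L$ almost surely, and $U_L$ is dense because $\sigma$ is arbitrary.

Now let $c\in U_8$. By (3.2), for every gap $E$ and all large $n$, the set $\{E<\eta\delta_n^s\}$ meets at most $C\delta_n^{-d}$ cells of side $\delta_n$. Successive scales have a bounded ratio, so (ii) follows. For the same reason, $\mathscr L(\{E<t\})\le Ct^{d/s}$ for all $t>0$, uniformly in $E$. Therefore
$$\int e^{-E/\varepsilon}\,d\mathscr L=\int_0^\infty e^{-t}\,\mathscr L(\{E<\varepsilon t\})\,dt\le C\varepsilon^{d/s}.\tag{4.5}$$
Together with (4.3) and Proposition 2.2, this proves (i). ∎

**Remark 4.1.** By (ii) and Fatou's lemma, every gap of $c\in U_8$ satisfies $\int_X\#\{y:E(x,y)=0\}\,dx\le C$. So if $\mu^-$ is absolutely continuous, optimal plans send almost every point to finitely many destinations. Also, as in [MS], testing $v_{2\varepsilon}$ with $\gamma_\varepsilon$ gives $\int c\,d\gamma_\varepsilon\le2v_\varepsilon-v_{2\varepsilon}=v_0+O(\varepsilon)$ for marginals of finite entropy.

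For $s<1$, the remainder $O(\varepsilon)$ persists in lower dimensions. Call $\mu$ *$a$-regular* if $\mu(B_r(x))/r^a$ is bounded above and away from zero for $x$ in its support and $r\le1$.

**Proposition 4.2.** *Let $s<1$, and let $c$ belong to the dense $G_\delta$ set $\bigcap_LU_L$. If $\mu^\pm$ are $d^\pm$-regular with $d^\pm>0$, then*
$$v_\varepsilon=v_0+\frac{d^-\wedge d^+}s\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$

*Proof.* Assume $d^-\le d^+$. At most $C\delta^{-d^\pm}$ cubes of $\mathcal D_\delta$ have positive $\mu^\pm$-measure. Hence $\int h^-_\delta\,d\mu^-\le d^-\log(1/\delta)+C$, and Proposition 2.1 with $\delta^s$ comparable to $\varepsilon$ gives the upper bound.

For the lower bound, choose $L$ with $L^{d^+}>K$ and a Kantorovich gap $E$. Let $\mathcal S$ consist of the cells of side $\delta_n$ that have positive $\mu^-\otimes\mu^+$-measure and meet $\{E<\eta\delta_n^s\}$. Then $W_{\delta_j}(\mathcal S)\le C\delta_j^{-d^+}$, so $\#\mathcal S\le C\delta_n^{-d^+}$ by (3.1). Each cell has measure at most $C\delta_n^{d^-+d^+}$. It follows that $(\mu^-\otimes\mu^+)(\{E<t\})\le Ct^{d^-/s}$. Integrate as in (4.5) and use (4.2). ∎

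### 4.2. Almost every cost

*Proof of Theorem 1.2.* Let $G_s$ be the set of $c\in\mathrm{Lip}_s$ with the following property: for every $L$ there is an integer $m\ge1$ such that $c$ is $(n,1/(mn^2),mn^{2q})$-sparse for all $n\ge m$.

Being $(n,\eta,A)$-sparse is closed under uniform convergence. Indeed, if $c_k\to c$ uniformly and $E$ is a gap of $c$, then $E+c_k-c+\sup|c_k-c|$ is a gap of $c_k$ converging uniformly to $E$, and the sublevel sets in Definition 3.2 are strict. So $G_s$ is Borel.

Set $\zeta:=\sum_kk^{-2}2^{-ks}\zeta_k$. By (4.4), this series converges in $\mathrm{Lip}_s$, uniformly in the coefficients. Thus $\zeta$ takes values in a continuous image of $[0,1]^{\mathbb N}$, which is compact. For any $c_0\in\mathrm{Lip}_s$, Proposition 3.3 applies to $\xi=c_0+\zeta$ with $\sigma=(n\log_2L)^{-2}$. By Borel–Cantelli, $\xi\in G_s$ almost surely. Hence $G_s$ is prevalent.

Let $c\in G_s$ and take $L=8$. By (3.2), for every gap and all $n\ge m$, the set $\{E<\delta_n^s/(mn^2)\}$ meets at most $Cn^{2q}\delta_n^{-d}$ cells. This proves the bound on box dimension. It also gives $\mathscr L(\{E<t\})\le t^{d/s}(\log(1/t))^C$ for small $t$. Taking $t=\frac ds\varepsilon\log(1/\varepsilon)$, we find for small $\varepsilon$
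$$\int e^{-E/\varepsilon}\,d\mathscr L\le\mathscr L(\{E<t\})+e^{-t/\varepsilon}\le\varepsilon^{d/s}(\log(1/\varepsilon))^{C'}.$$
We conclude by (4.3) and Proposition 2.2. ∎

**Remark 4.3.** For $s=1$ and $s=2$, the series $\zeta$ lies in $\mathscr C^1$ and $\mathscr C^2$ respectively, so Theorem 1.2 holds in these spaces too. In $\mathscr C^1$ its conclusion holds on no nonempty open set: costs that are affine on some ball are dense, and they give $v_\varepsilon=v_0$ for suitable bounded densities. We do not know whether the factor $\log\log(1/\varepsilon)$ can be removed in $\mathrm{Lip}_1$ or $\mathrm{Lip}_2$.

### 4.3. Arbitrary marginals

From now on $s\le1$.

**Definition 4.4.** A cost is *$s$-thin* if it belongs to $\mathrm{Lip}_{s'}$ for all $s'<s$ and the following holds for each $\theta>0$, once the dyadic number $\delta$ is small enough. For every gap $E$ and every family $\mathcal S\subseteq\mathcal Q_\delta$ of cells meeting $\{E<\delta^{s+\theta}\}$,
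$$\#\mathcal S\le\delta^{-\theta}W_\delta(\mathcal S).$$

Suppose that $c$ is $(n,\eta,A)$-sparse, that $\delta_{n+1}<\delta\le\delta_n$, and that the cells of $\mathcal S\subseteq\mathcal Q_\delta$ meet $\{E<\eta\delta_n^s\}$. Applying (3.1) to the cells of side $\delta_n$ that contain them gives
$$\#\mathcal S\le2L^{2d}An^2\,\delta_n^{-\log K/\log L}\,W_\delta(\mathcal S).\tag{4.6}$$
Since $L$ can be arbitrarily large, every $c\in G_s$ is $s$-thin.

For such costs, the entropic problem reduces at leading order to an unregularized problem with a modified cost.

**Proposition 4.5.** *Let $c$ be $s$-thin, and let $\delta$ be the largest dyadic number not exceeding $\varepsilon^{1/s}$. Uniformly over all probability measures $\mu^\pm$ on $X$,*
$$v_\varepsilon=\min_{\gamma\in\Pi}\int(c+\varepsilon h_\delta)\,d\gamma+o\big(\varepsilon\log(1/\varepsilon)\big),$$
*and $\gamma_\varepsilon$ attains this minimum up to the same error.*

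*Proof.* Write $\ell=\log(1/\varepsilon)$ and fix $\theta\in(0,1)$. Below, $C$ depends only on $d$ and $s$, while $\varepsilon$ is small in terms of $c$ and $\theta$. Let $\delta'$ and $\delta''$ be the largest dyadic numbers not exceeding $\varepsilon^{(1+\theta)/s}$ and $\varepsilon^{1/(s+2\theta)}$.

Halving the scale increases $h_\delta^\pm$ pointwise, and increases its $\mu^\pm$-integral by at most $d\log2$. So for every $\gamma\in\Pi$,
$$\int\big(|h_{\delta'}-h_\delta|+|h_{\delta''}-h_\delta|\big)\,d\gamma\le C\theta\ell.\tag{4.7}$$
Proposition 2.1, with exponent $s/(1+\theta)$ and scale $\delta'$, now yields
$$v_\varepsilon\le\int(c+\varepsilon h_\delta)\,d\gamma+C\theta\varepsilon\ell\qquad\text{for all }\gamma\in\Pi.\tag{4.8}$$
In particular, a Kantorovich gap satisfies $\int E\,d\gamma_\varepsilon\le v_\varepsilon-v_0\le C\varepsilon\ell$.

For a cell $Q=I^-\times I^+$ of side $\delta''$, set
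$$\omega(Q):=\int_Qe^{h_{\delta''}}\,d(\mu^-\otimes\mu^+)=\mu^-(I^-)\wedge\mu^+(I^+).$$
Let $\mathcal S$ be the family of such cells meeting $\{E<(\delta'')^{s+\theta}\}$. Apply thinness to each subfamily $\{Q\in\mathcal S:\omega(Q)>t\}$ and integrate in $t$:
$$\sum_{Q\in\mathcal S}\omega(Q)\le(\delta'')^{-\theta}\sum_\pm\int_0^\infty\#\{I\in\mathcal D_{\delta''}:\mu^\pm(I)>t\}\,dt=2(\delta'')^{-\theta}.$$
The sum of $\omega$ over all cells is at most $(\delta'')^{-d}$. On cells outside $\mathcal S$, we have $\theta E/\varepsilon\ge d\log(1/\delta'')$ for small $\varepsilon$. Therefore
$$\int e^{h_{\delta''}-\theta E/\varepsilon}\,d(\mu^-\otimes\mu^+)\le2(\delta'')^{-\theta}+1.$$
By (4.1), (4.7) and the bound on $\int E\,d\gamma_\varepsilon$,
$$\mathrm{Ent}(\gamma_\varepsilon\mid\mu^-\otimes\mu^+)\ge\int h_\delta\,d\gamma_\varepsilon-C\theta\ell.$$
Thus $v_\varepsilon\ge\int(c+\varepsilon h_\delta)\,d\gamma_\varepsilon-C\theta\varepsilon\ell$. Since $\theta$ is arbitrary, this and (4.8) prove both assertions. ∎

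*Proof of Theorem 1.3.* We prove the property for every $s$-thin cost. This covers $G_s$, and Proposition 4.6 below covers fractional Brownian costs.

We first check that $h_\delta^\pm/\log(1/\delta)\to d^\pm$ in $L^1(\mu^\pm)$. The function $e^{h_\delta^\pm(x)}\mu^\pm(B_{2\sqrt d\,\delta}(x))$ is at least $1$, and its $\mu^\pm$-integral is at most $C(d)$ by bounded overlap. Its logarithm is thus bounded in $L^1$, which gives convergence in measure. Uniform integrability follows from $\int e^{h_\delta^\pm}d\mu^\pm\le\delta^{-d}$.

Set $J(\gamma):=\frac1s\int d^-(x)\wedge d^+(y)\,d\gamma$. With $\delta$ as in Proposition 4.5, we get $\int h_\delta\,d\gamma/\log(1/\varepsilon)\to J(\gamma)$ uniformly on $\Pi$. That proposition then gives
$$J(\gamma_\varepsilon)-o(1)\le\frac{v_\varepsilon-v_0}{\varepsilon\log(1/\varepsilon)}\le\min_{\mathsf{Opt}}J+o(1).$$
Approximating $d^\pm$ in $L^1(\mu^\pm)$ by continuous functions shows that $J$ is narrowly continuous on the compact set $\Pi$. All cluster points of $(\gamma_\varepsilon)$ lie in $\mathsf{Opt}$, because $\int E\,d\gamma_\varepsilon\to0$. Both conclusions follow. ∎

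### 4.4. Fractional Brownian costs

The fractional Brownian field of index $s\in(0,1)$ is the continuous centered Gaussian field $\mathsf B$ on $X^2$ with $\mathsf B(0)=0$ and $\mathbb E(\mathsf B(\mathbf x)-\mathsf B(\mathbf x'))^2=|\mathbf x-\mathbf x'|^{2s}$.

**Proposition 4.6.** *For every $c_0\in\mathrm{Lip}_s$, the cost $c_0+\mathsf B$ is almost surely $s$-thin.*

*Proof.* We first show that $\mathsf B$ has noise $a\delta^s$ at every dyadic scale, for some $a=a(d,s)\in(0,1]$. If $\nu$ is a finitely supported signed measure of total mass zero, the spectral representation of $\mathsf B$ gives
$$\mathrm{Var}\int\mathsf B\,d\nu=C_{d,s}\int_{\mathbb R^{2d}}|\hat\nu(k)|^2|k|^{-2s-2d}\,dk.$$
For $f=\sum_{Q\in\mathcal Q_\delta}\lambda_Q\chi_Q$, rescale to $\delta=1$ and bound the Sobolev norm of order $d+1$ using bounded overlap. This gives
$$\int|\hat f(k)|^2|k|^{2s+2d}\,dk\le C\delta^{-2s}\sum_Q\lambda_Q^2.$$
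Take $\lambda_Q=\int\chi_Q\,d\nu$ and apply Cauchy–Schwarz to the Fourier expression of $\int f\,d\nu$. For a suitable $a$,
$$a^2\delta^{2s}\sum_Q\Big(\int\chi_Q\,d\nu\Big)^2\le\mathrm{Var}\int\mathsf B\,d\nu.$$
Let $Z:=a\delta^s\sum_Qt_Q(\chi_Q-\chi_Q(0))$, with independent standard Gaussian $t_Q$. Both $\mathsf B$ and $Z$ vanish at $0$, so the difference of their covariances is positive semidefinite. It is the covariance of a centered Gaussian field $\mathsf B'$, which we take independent of $Z$. The increments of $\mathsf B'$ have variances no larger than those of $\mathsf B$, so it has a continuous version by Kolmogorov's criterion. Then $\mathsf B'+Z$ has the law of $\mathsf B$, as required.

By the same criterion, $c:=c_0+\mathsf B$ lies almost surely in $\mathrm{Lip}_{s'}$ for all $s'<s$. Given $\theta>0$, choose $s'<s$ and $L$ such that
$$q(s-s')+\frac{\log K}{\log L}<\theta,\qquad\text{where }q=1+\frac d{s'}.$$
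Apply Proposition 3.3 with exponent $s'$, with $\sigma=a\delta_n^{s-s'}$, and with each integer $\Lambda$. By Borel–Cantelli, almost surely, the conclusion holds for all large $n$ with some $\Lambda\ge\|c\|_{s'}$. Then (4.6) holds with $A=C\delta_n^{-q(s-s')}$ for cells meeting $\{E<\eta_0a\delta_n^s\}$. This is the estimate of Definition 4.4 for small $\delta$. Letting $\theta$ run through a sequence tending to zero completes the proof. ∎
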